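\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Kf}{\mathit{Kf}}
\newcommand{\Kv}{\mathit{Kv}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\gen}[1]{\langle #1\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\GF}{GF}

\title{Function Domains with Craig Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Ding's single-agent epistemic logic, an agent knows a functional dependency when some function from a fixed function domain witnesses it in all possible worlds. We ask for which function domains this logic has Craig interpolation, where the interpolant may mention only shared variables and shared propositional letters. We answer the question for domains of finite length on at least two values, a class that includes every domain on a finite set. Apart from a variant concerning nullary functions, interpolation holds exactly when the domain consists of a permutation group and constants, or of all affine functions on a vector space over $\GF(2)$ or $\GF(3)$. Without the ``knowing-value'' operator, exactly five logics of such domains have interpolation. Finite length cannot be dropped: on a countably infinite set of values there are continuum many logics of function domains with interpolation.
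\end{abstract}

\section{Introduction}

Logics of ``knowing-value'' \cite{WF} have been extended in several ways to describe knowledge of how variables depend on each other. In \cite{Baltag,EGW}, as in the logic of dependence of \cite{BvB}, any function may witness a dependency. Ding \cite{Ding} instead requires the witness to come from a \emph{function domain} $\F$, which represents the explanations that the agent accepts in advance. Each $\F$ then has its own logic, with an operator $\Kv(d)$ for knowing the value of $d$ and an operator $\Kf(C,d)$ for knowing a function in $\F$ that computes $d$ from $C$. Ding axiomatizes three of these logics.

This paper asks \emph{which function domains allow modular reasoning}. Suppose two descriptions of what an agent knows are jointly impossible. Can the conflict always be stated in terms of the variables that both descriptions mention? This is Craig interpolation with respect to variables.

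The answer depends on $\F$. Let $\F$ consist of all functions on $\{0,1,2\}$, and consider
\[
\varphi=\Kf(b,c)\land\lnot\Kf(c,b),\qquad
\psi=\bigl(\Kf(c,d)\land\lnot\Kf(d,c)\bigr)\to\Kv(d).
\]
If $\varphi$ holds, then $c$ has fewer possible values than $b$, hence at most two, and $\psi$ follows. Yet the only thing the language can say about $c$ alone is whether its value is known, and both $\varphi$ and $\lnot\psi$ have models where it is not. So there is no interpolant. On the other hand, we will see that interpolation holds on the same three values if the agent accepts exactly the affine functions modulo $3$, and that it fails for the affine functions modulo $5$.

Our main result, Theorem~\ref{main}, settles the question for every domain of \emph{finite length}. This means that chains of dependency below $n$ variables have length bounded in terms of $n$, which is automatic when there are finitely many values. If such a domain has interpolation and contains a function that depends on two arguments, then the values form a vector space over $\GF(2)$ or $\GF(3)$, and the functions of positive arity in the domain are exactly the affine ones. No algebraic structure on the values is assumed. It is forced by interpolation.

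The model for such a result is Maksimova's classification of superintuitionistic logics with interpolation \cite{Maksimova}, whose counterpart above S4 was recently completed in \cite{SV}. We follow her in translating interpolation into amalgamation. Van Benthem \cite{vB} raises the general issue of interpolation with respect to variables in dependence logics. To our knowledge, the effect of restricting the witnessing functions has not been considered.

Two classical ingredients enter the proof. The first is the theorem of Brylawski and Lucas \cite{BL} that matroids are uniquely representable over $\GF(2)$ and $\GF(3)$. Bonin and Schmitt \cite{BS} found that the same two fields are exceptional for splicing, a related way of gluing matroids. The second is the construction of a vector space from an algebra whose operations are invertible, which goes back to Urbanik \cite{Urbanik} and P\'alfy \cite{Palfy}. We include a proof of the version we need. The main new step connects the logic to these results: under finite length, interpolation forces dependency to obey the exchange law of linear algebra.

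Section~2 reduces interpolation to amalgamation. Section~3 gives the positive cases, including Ding's three logics. Section~4 proves the classification, with and without $\Kv$. Section~5 shows that there are continuum many logics with interpolation once finite length is dropped. That construction uses Henson's method of forbidding an antichain of finite structures \cite{Henson}. The forbidden structures are projective planes, which Paolini \cite{Paolini} also omits to obtain amalgamation classes of rank~3 matroids. We end with some open questions.

\section{Preliminaries}

\subsection{Syntax and Semantics}

Fix countably infinite sets $\mathbf P$ of propositional letters and $\mathbf Q$ of variables. Formulas are given by
\[
\varphi::=\top\mid p\mid\Kv(d)\mid\Kf(C,d)\mid(\varphi\land\varphi)\mid\lnot\varphi\mid K\varphi,
\]
where $p\in\mathbf P$, $d\in\mathbf Q$, and $C\subseteq\mathbf Q$ is finite and possibly empty. We omit braces around singletons. Throughout, $\G$ is a set of values with $|\G|\ge2$.

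\begin{definition}[Function domain]
A \emph{function domain} on $\G$ is a set $\F=\bigcup_{n\ge0}\F_n$, with $\F_n$ a set of functions $\G^n\to\G$, that contains the projections and is closed under composition: if $f\in\F_m$ and $g_1,\dots,g_m\in\F_n$, then $f(g_1,\dots,g_m)\in\F_n$. It is \emph{regular} if the value of each constant function in $\F$ is also the value of a nullary function in $\F$.
\end{definition}

These are the domains that satisfy the soundness condition of \cite{Ding}. The case $m=0$ says that a nullary function gives a constant function of every arity. A domain with at least one nullary function is regular.

A \emph{model} is a triple $(W,U,V)$ with $W\neq\emptyset$, $U:W\times\mathbf P\to\{0,1\}$ and $V:W\times\mathbf Q\to\G$. We call the elements of $\G^W$ \emph{columns}, and identify values with constant columns. The column of a variable $d$ is $V(\cdot,d)$. Functions act on columns world by world, and for a set $S$ of columns we put
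\[
\gen S=\{f(u_1,\dots,u_n)\mid n\ge0,\ f\in\F_n,\ u_1,\dots,u_n\in S\}.
\]
This is a closure operator, and the constant columns form a closed set. We often regard $\F_n$ itself as a set of columns over $W=\G^n$. Then $\F_n=\gen{x_1,\dots,x_n}$, where the $x_i$ are the projections.

\begin{definition}[Semantics]
$\Kv(d)$ holds if the column of $d$ is constant. $\Kf(C,d)$ holds if the column of $d$ lies in the closure of the columns of $C$. $K\varphi$ holds if $\varphi$ holds at every world. The other clauses are as usual. The set of valid formulas is denoted by $L(\F)$.
\end{definition}

We say that $L(\F)$ has \emph{interpolation} if for every valid $\varphi\to\psi$ there is a formula $\theta$ such that $\varphi\to\theta$ and $\theta\to\psi$ are valid, and every variable and propositional letter of $\theta$ occurs in both $\varphi$ and $\psi$.

\subsection{Patterns and the Amalgamation Condition}

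\begin{definition}[Pattern]
A \emph{pattern} on a finite set $X$ is a pair $P=(\cl,N)$ of a closure operator on $X$ and a closed set $N$, whose members are called \emph{known}. Its restriction to $Y\subseteq X$ has the closure operator $C\mapsto\cl(C)\cap Y$ and the known set $N\cap Y$.

A family of columns $(u_d)_{d\in X}$ has the pattern in which $d\in\cl(C)$ iff $u_d\in\gen{u_c\mid c\in C}$, and $d\in N$ iff $u_d$ is constant. Patterns arising in this way are \emph{$\F$-patterns}.

We say that $\F$ \emph{amalgamates} if any two $\F$-patterns on $X$ and $X'$ that agree on $X\cap X'$ are restrictions of one $\F$-pattern on $X\cup X'$.
\end{definition}

There are finitely many atoms $\Kv(d)$ and $\Kf(C,d)$ over a finite $X\subseteq\mathbf Q$. Let $\delta_P$ be the conjunction of the atoms and negated atoms that describe $P$.

\begin{proposition}\label{criterion}
$L(\F)$ has interpolation if and only if $\F$ amalgamates.
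\end{proposition}

\begin{proof}
Suppose the $\F$-patterns $P$ and $P'$ agree on $Y=X\cap X'$ but have no amalgam. Then $\delta_P\to\lnot\delta_{P'}$ is valid. An interpolant would contain no propositional letters, so its truth would depend only on the pattern on $Y$. But it would be true in a model of $\delta_P$ and false in a model of $\delta_{P'}$.

Conversely, suppose $\F$ amalgamates and $\varphi\to\psi$ is valid. Let $X$ and $X'$ be the sets of variables of $\varphi$ and $\psi$, and let $Y=X\cap X'$. For an $\F$-pattern $P$ on $X$, let $\varphi^P$ result from replacing the $\Kv$ and $\Kf$ atoms of $\varphi$ by their truth values in $P$. Define $\psi^{P'}$ likewise.

If $P$ and $P'$ agree on $Y$, then $\varphi^P\to\psi^{P'}$ is valid in S5. Otherwise, the product of an S5 countermodel with a set of worlds realizing an amalgam would refute $\varphi\to\psi$. Since S5 has Craig interpolation \cite{GM}, for each $\F$-pattern $R$ on $Y$ there is an S5 interpolant $\theta_R$ of
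\[
\bigvee_{P|Y=R}\varphi^P\ \to\bigwedge_{P'|Y=R}\psi^{P'}.
\]
Then $\bigvee_R(\delta_R\land\theta_R)$ is an interpolant of $\varphi\to\psi$.
\end{proof}

We will apply amalgamation directly to two finite families of columns, possibly over different sets of worlds, that have subfamilies with the same pattern. The result is a new family in which the subfamilies are identified and both original patterns are retained. We usually keep the old names for the new columns.

\section{Function Domains with Interpolation}

We start with Ding's system $\mathbb{LKVF}$. Besides S5 and introspection for the atoms, its axioms say that $\Kf$ is a closure operator and that the known variables form a closed set. Ding proves that it is sound and complete for a certain \emph{intermediate} domain. He also proves that adding
\[
\mathtt{EXT}:\quad\Kv(d)\to\Kf(C,d)
\]
axiomatizes the \emph{full} domain of all functions on an infinite $\G$ \cite[Sections 3 and 5]{Ding}.

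Every $\delta_P$ is consistent in $\mathbb{LKVF}$. To see this, read $K\varphi$ as $\varphi$, $\Kv(d)$ as $d\in N$, and $\Kf(C,d)$ as $d\in C\cup\cl(C\cap X)$. This reading also satisfies $\mathtt{EXT}$ when $N=\cl(\emptyset)$. Hence the intermediate domain realizes all patterns, and the full domain on an infinite set realizes exactly those with $N=\cl(\emptyset)$.

\begin{proposition}\label{free}
Let $(\cl,N)$ and $(\cl',N')$ be patterns on $X$ and $X'$ that agree on $Y=X\cap X'$. Call $T\subseteq X\cup X'$ closed if $T\cap X$ and $T\cap X'$ are closed in the respective patterns. With known set $N\cup N'$, this is an amalgam, called the \emph{free amalgam}. It preserves the condition $N=\cl(\emptyset)$.
\end{proposition}

\begin{proof}
The sets just defined are closed under intersections. If $S\subseteq X$ is closed, then $S\cap Y$ is closed in the common restriction, so $\cl'(S\cap Y)\cap Y=S\cap Y$. Thus $S\cup\cl'(S\cap Y)$ is closed and meets $X$ in $S$. So the new closure operator restricts to $\cl$, and by symmetry to $\cl'$.

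Since $N\cap Y=N'\cap Y$, the set $N\cup N'$ is closed and has the right restrictions. For the same reason, $\cl(\emptyset)\cup\cl'(\emptyset)$ is the least closed set.
\end{proof}

Ding's third domain consists of the projections. It belongs to the following family.

\begin{definition}
Let $\Gamma$ be a group of permutations of $\G$, and let $Z\subseteq\G$ be $\Gamma$-invariant and possibly empty. The associated \emph{permutation domain} consists of the functions $(x_1,\dots,x_n)\mapsto\gamma(x_i)$ with $\gamma\in\Gamma$, and the constant functions of all arities $n\ge0$ with value in $Z$.
\end{definition}

\begin{proposition}\label{perm}
Every permutation domain amalgamates.
\end{proposition}

\begin{proof}
Here $\gen S=Z\cup\Gamma S$. Let $\kappa$ be the number of orbits of $\Gamma$ on $\G\setminus Z$. An $\F$-pattern is described by the set $\cl(\emptyset)$, which is empty if $Z$ is, together with a partition of the other variables into blocks according to the orbits of their columns. Each block is wholly known or wholly unknown, and at most $\kappa$ blocks are known. Conversely, every such description is realized: use an element of $Z$ for $\cl(\emptyset)$, values from distinct orbits for the known blocks, and distinct projections for the unknown blocks.

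To amalgamate two descriptions, take the union of their sets $\cl(\emptyset)$ and merge blocks that share a variable. Then merge the remaining known blocks in pairs, one from each side, until one side has none left. The result restricts to both descriptions. Its number of known blocks is the larger of the two original numbers, so it is at most $\kappa$.
\end{proof}

If $\G$ is a left vector space over a division ring $D$, its \emph{affine domain} consists of all functions $\sum_{i=1}^n\lambda_ix_i+b$ with $n\ge0$, $\lambda_i\in D$ and $b\in\G$. We use the following theorem of Brylawski and Lucas \cite{BL}; see also \cite{Oxley}.
\begin{quote}
If two finite families of vectors $(u_y)$ and $(u'_y)$ over $\GF(q)$, $q\in\{2,3\}$, represent the same matroid, then some linear isomorphism between their spans sends each $u_y$ to a nonzero scalar multiple of $u'_y$.
\end{quote}

\begin{proposition}\label{affine}
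Affine domains over $\GF(2)$ and $\GF(3)$ amalgamate.
\end{proposition}

\begin{proof}
The closure of columns is linear span modulo the constant columns. So an $\F$-pattern is a matroid representable over $\GF(q)$, with $N=\cl(\emptyset)$. Every such matroid occurs, since a vector $(\lambda_1,\dots,\lambda_r)$ can be replaced by the column $\sum\lambda_ix_i\in\F_r$.

Given two of these matroids that agree on $Y$, represent them in vector spaces $E$ and $E'$. After rescaling vectors, the quoted theorem gives an isomorphism between the two spans of $Y$ that matches the vectors of $Y$. Both $E$ and $E'$ embed in their pushout along this isomorphism, and the vectors there represent an amalgam.
\end{proof}

Finally, suppose every element of $\G$ is the value of a nullary function in $\F$. Let $\F^-$ be the domain obtained by deleting the nullary functions.

\begin{proposition}\label{minus}
For such $\F$, the domain $\F^-$ amalgamates if and only if $\F$ does.
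\end{proposition}

\begin{proof}
On any family of columns, the two domains give the same known set $N$ and the same closures of nonempty sets. The closure of $\emptyset$ is $N$ for $\F$ and is empty for $\F^-$. So the two patterns determine each other, compatibly with restriction.
\end{proof}

With Proposition~\ref{criterion}, we have proved:

\begin{theorem}\label{positive}
$L(\F)$ has interpolation if $\F$ is Ding's intermediate domain, the full domain on an infinite set, a permutation domain, or an affine domain over $\GF(2)$ or $\GF(3)$. If such an $\F$ contains all constants, then $L(\F^-)$ has interpolation too.
\end{theorem}

\section{Function Domains of Finite Length}

In the example of the introduction, a chain of dependencies above $c$ and a chain below $c$ were each possible, but together they were too long. We now turn this obstruction into a general argument.

\begin{definition}[Length]
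A sequence of columns $v_1,\dots,v_k$ is \emph{ascending} if $v_i\notin\gen{v_1,\dots,v_{i-1}}$ for all $i$. Let $h(n)$ be the supremum of the lengths of ascending sequences in $\F_n$. The domain has \emph{finite length} if $h(n)$ is finite for every $n$.
\end{definition}

Every domain on a finite $\G$ has finite length, because each $\F_n$ is finite. So do permutation domains, and the domains of all linear or all affine functions on a vector space, for which $h(n)=n$.

If $f_1(\bar u),\dots,f_k(\bar u)$ is ascending, where $\bar u$ is an $n$-tuple of columns and $f_i\in\F_n$, then $f_1,\dots,f_k$ is ascending in $\F_n$. Since $\bar u$ may have repetitions, and $\gen\emptyset$ contains no nonempty ascending sequence, we get
\begin{equation}\label{bound}
\text{if $|S|\le n$, then ascending sequences in $\gen S$ have length at most $h(n)$.}
\end{equation}

\subsection{From Interpolation to Exchange}

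We first dispose of irregular domains.

\begin{proposition}\label{regular}
Suppose $\F$ has finite length, amalgamates, and is not regular. Then $\F=\mathbf E^-$ for a regular domain $\mathbf E$ that contains all constants, has finite length, and amalgamates.
\end{proposition}

\begin{proof}
Let $Z$ be the set of values of constant functions in $\F$. Irregularity gives $\gen\emptyset=\emptyset$ and $Z\ne\emptyset$. Fix $z\in Z$. Then $\gen z=Z$, and $Z\subseteq\gen u$ for every column $u$. Take an ascending sequence $v_1,\dots,v_k$ in $\F_1$ with $k=h(1)\ge1$. We have $v_1\in Z$, since otherwise we could put $z$ in front of it.

Suppose some value $b$ is not in $Z$. As constant columns, $b$ and $v_1$ have the same pattern. Amalgamate $(x_1,v_1,\dots,v_k)$ with $(b,z)$, identifying $v_1$ with $b$. In the amalgam, $z\in\gen{v_1}$ and $v_1\notin\gen z$. So $z,v_1,\dots,v_k$ is ascending in $\gen{x_1}$, contrary to \eqref{bound}.

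Hence $Z=\G$, and adding all nullary functions to $\F$ gives a domain $\mathbf E$. Sequences ascending for $\mathbf E$ are ascending for $\F$, so $\mathbf E$ has finite length. It amalgamates by Proposition~\ref{minus}.
\end{proof}

Call a set of columns \emph{irredundant} if none of its members is in the closure of the others. The point of the next lemma is that the language cannot tell an irredundant set of unknown variables from a set of entirely unconstrained ones.

\begin{lemma}\label{rank}
Let $\F$ be regular, of finite length, and amalgamating. If $S,T\subseteq\F_n$ are finite, $S$ is irredundant, and $\gen S\subsetneq\gen T$, then $|S|<|T|$.
\end{lemma}

\begin{proof}
Let $r=|S|$. By regularity, the constant columns in $\F_n$ lie in $\gen\emptyset$, so no member of $S$ is constant. Hence $S$ has the same pattern as the projections $x_1,\dots,x_r$ in $\F_r$.

Choose an ascending sequence $v_1,\dots,v_{h(r)}$ in $\F_r$, and choose $t\in T\setminus\gen S$. Amalgamate $S\cup T$ with $(x_1,\dots,x_r,v_1,\dots,v_{h(r)})$, identifying $S$ with the projections. In the amalgam every $v_i$ lies in $\gen S\subseteq\gen T$, while $t\notin\gen S$. So $v_1,\dots,v_{h(r)},t$ is ascending in $\gen T$. By \eqref{bound}, $|T|>r$.
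\end{proof}

A function \emph{depends on} an argument if changing that argument alone can change its value. Call a domain \emph{invertible} if, whenever one of its functions $f(\bar y,x)$ depends on $x$, each map $f(\bar a,\cdot)$ is a permutation of $\G$, and the domain contains a function $g$ with $g(\bar a,\cdot)=f(\bar a,\cdot)^{-1}$ for all $\bar a$. Since arguments can be permuted, this applies to every argument of $f$.

\begin{proposition}\label{exchange}
Let $\F$ be regular, of finite length, and amalgamating. Then $\F$ is invertible. Moreover, over every $W$ the exchange law holds:
\[
v\in\gen{S\cup\{u\}}\setminus\gen S\quad\Longrightarrow\quad u\in\gen{S\cup\{v\}}.
\]
\end{proposition}

\begin{proof}
Let $f\in\F_n$ depend on $x_n$. Choose an irredundant subset $T$ of $\{x_1,\dots,x_{n-1},f\}$ with the same closure. Since $\gen{x_1,\dots,x_{n-1}}\subsetneq\gen T$, Lemma~\ref{rank} gives $|T|=n$. By the same lemma, $\gen T$ cannot be a proper subset of $\gen{x_1,\dots,x_n}$. So some $g\in\F_n$ satisfies
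\[
g(x_1,\dots,x_{n-1},f(x_1,\dots,x_n))=x_n.
\]
In particular, each $f(\bar a,\cdot)$ is injective. The function $g$ depends on its last argument, so the same reasoning shows that each $g(\bar a,\cdot)$ is injective. Thus $f(\bar a,\cdot)$ and $g(\bar a,\cdot)$ are mutually inverse permutations.

For exchange, write $v=f(\bar s,u)$ with $\bar s$ from $S$. If $f$ did not depend on its last argument, then $v$ would be in $\gen S$; when $\bar s$ is empty, this uses regularity. So $u=g(\bar s,v)$ for some $g\in\F$.
\end{proof}

\subsection{Coordinates}

An \emph{affine combination} is a function $\sum\lambda_ix_i$ with $\sum\lambda_i=1$. The next proposition is a version of the theorems of Urbanik and P\'alfy.

\begin{proposition}\label{coordinates}
Let $\F$ be regular and invertible. Either $\F$ is a permutation domain, or $\G$ can be made a left vector space over a division ring $D$ so that $\F$ contains all affine combinations and consists of affine functions.
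\end{proposition}

\begin{proof}
If every function in $\F$ depends on at most one argument, then the nonconstant unary functions form a group, and $\F$ is a permutation domain.

Otherwise, let $f\in\F$ depend on its first two arguments. Put $x\cdot y=f(x,y,w,\dots,w)$, with $w$ as a parameter. By invertibility this operation has divisions $/$ and $\backslash$, which belong to $\F$ as functions of $x,y,w$. Taking $w=y$ throughout, define
\[
m(x,y,z)=\bigl(x/(y\backslash y)\bigr)\cdot(y\backslash z).
\]
Then $m\in\F$, $m(x,y,y)=x$ and $m(y,y,z)=z$.

Let $\F^*$ consist of the functions obtained from members of $\F$ by fixing any number of arguments to values in $\G$. This is again an invertible domain. Choose $0\in\G$ and put $x+y=m(x,0,y)$, so that $0$ is neutral on both sides. Invertibility gives an operation $x-y$ in $\F^*$, the unique solution $t$ of $t+y=x$.

For $p\in\F^*$, the function $p(x,\bar y)-p(0,\bar y)$ vanishes whenever $x=0$. By invertibility it cannot depend on any $y_j$. Therefore
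\begin{equation}\label{split}
p(x,\bar y)=\bigl(p(x,\bar0)-p(0,\bar0)\bigr)+p(0,\bar y).
\end{equation}
Applied to $(x+y)+z$ and to $y+x$, this gives associativity and commutativity. So $(\G,+)$ is an abelian group.

Let $D=\{\lambda\in\F^*_1\mid\lambda(0)=0\}$. Applied to $\lambda(x+y)$, equation \eqref{split} shows that each $\lambda\in D$ is additive. Thus $D$ is a ring of endomorphisms of $\G$, and by invertibility it is a division ring. Repeated use of \eqref{split} shows that every member of $\F^*$ is affine over $D$. In particular, the two identities for $m$ give $m(x,y,z)=x-y+z$.

It remains to find the affine combinations in $\F$ itself. Each $\lambda\in D$ is obtained by fixing arguments, so it is the coefficient of $x$ in some $g(x,\bar y)\in\F$. Then $\F$ contains
\[
m\bigl(g(x,y,\dots,y),\,g(y,y,\dots,y),\,y\bigr)=\lambda x+(1-\lambda)y.
\]
An arbitrary affine combination equals $x_1+\sum_{i\ge2}\lambda_i(x_i-x_1)$. It can be built one summand at a time, since $t+\lambda_i(x_i-x_1)=m(t,x_1,\lambda_ix_i+(1-\lambda_i)x_1)$.
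\end{proof}

In the next two propositions, $\F$ is regular, has finite length, amalgamates, and falls under the second alternative of Proposition~\ref{coordinates}.

\begin{proposition}\label{small}
$D$ has two or three elements.
\end{proposition}

\begin{proof}
Identify $(s,t)\in D^2$ with the nonconstant column $(1-s-t)x_1+sx_2+tx_3\in\F_3$. On these columns, closure is affine span in the plane $D^2$. Indeed, all affine combinations are in $\F$. Conversely, if $v=\sum\mu_iu_i+b$ holds among such columns, then evaluating at $\bar0$ gives $b=0$, and summing coefficients gives $\sum\mu_i=1$.

Suppose $\alpha_1,\dots,\alpha_4\in D$ are distinct, and take $\lambda\in D\setminus\{0,1\}$. Put
\[
a_i=(1,\alpha_i),\qquad b_i=(\lambda,\lambda\alpha_i),\qquad o=(0,0).
\]
The tuples $(a_1,a_2,a_3,b_1,b_2,b_3)$ and $(a_1,a_2,a_3,b_1,b_2,b_4)$ have the same pattern, as each consists of three points on each of two parallel lines. The point $o$ lies on every line $a_ib_i$, but not on $a_3b_4$.

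Add $o$ to each tuple and amalgamate over the six points. Call the sixth point $b$ and the two copies of the added point $o$ and $o'$. Then
\[
o,o'\in\gen{a_1,b_1}\cap\gen{a_2,b_2},\qquad o\in\gen{a_3,b},\qquad o'\notin\gen{a_3,b}.
\]
By Proposition~\ref{exchange}, the amalgam is a matroid. Since $o\notin\gen\emptyset$ and $o'\notin\gen o$, the pair $\{o,o'\}$ has rank two. Hence $\gen{a_1,b_1}=\gen{o,o'}=\gen{a_2,b_2}$. This contradicts $a_2\notin\gen{a_1,b_1}$.
\end{proof}

The operator $\Kv$ now imposes one more restriction. It can express that a combination of unknown variables is known, and this need not be visible in the pattern of those variables.

\begin{proposition}\label{constants}
$\F$ is the whole affine domain.
\end{proposition}

\begin{proof}
It suffices to show that $\F$ contains every constant, since every affine function is obtained from affine combinations by substituting constants. Suppose the constant $b$ is missing. Let
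\[
W=\{(r,s,t)\in\G^3\mid r-s+t=b\},
\]
with coordinate columns $u_1,u_2,u_3$. The column $d=u_1-u_2+u_3$ is constant, lies in $\gen{\bar u}$, and is not in $\gen\emptyset$. Any two of the $u_i$ take all pairs of values. If they generated the third, they would generate $d$, and the binary constant function $b$ would be in $\F$, contrary to regularity. So $\bar u$ has the same pattern as the projections in $\F_3$.

Call two columns \emph{equivalent} if they have the same closure. If $f,g\in\F_3$ have the same linear part, say $g=f+c$, then the translation
\[
t\mapsto m\bigl(g(t,t,t),f(t,t,t),t\bigr)=t+c
\]
is in $\F$, and so is its inverse. Hence $f$ and $g$ are equivalent. Since $D$ is finite, $\F_3$ has finitely many equivalence classes, with representatives $v_1,\dots,v_k$. Evaluation of functions preserves equivalence, so the closure of any three columns has at most $k$ classes.

Amalgamate $(\bar u,d)$ with $(x_1,x_2,x_3,v_1,\dots,v_k)$, identifying $u_i$ with $x_i$. The $v_j$ remain pairwise inequivalent, so they represent all classes of $\gen{\bar u}$. Thus $d$ is equivalent to some $v_j$, and this $v_j$ is constant. It was then already constant in $\F_3$, so it lies in $\gen\emptyset$ by regularity. This gives $d\in\gen\emptyset$, a contradiction.
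\end{proof}

Propositions~\ref{criterion}, \ref{regular} and \ref{exchange}--\ref{constants}, together with Theorem~\ref{positive}, give the classification.

\begin{theorem}\label{main}
Let $\F$ be a function domain of finite length on a set with at least two elements. Then $L(\F)$ has interpolation if and only if $\F$ is
\begin{enumerate}
\item a permutation domain,
\item the affine domain of a vector space over $\GF(2)$ or $\GF(3)$, or
\item the result of deleting the nullary functions from a domain in 1 or 2 that contains all constants.
\end{enumerate}
\end{theorem}

For example, on two values exactly seven regular domains have interpolation: the six permutation domains and the affine domain. If $|\G|$ is finite and is not a power of $2$ or of $3$, interpolation fails as soon as some function in $\F$ depends on two arguments.

\subsection{The Logic without $\Kv$}

Now remove $\Kv$ from the language. Patterns become closure operators, and Proposition~\ref{criterion} holds with the same proof. Suppose $\F$ has finite length and amalgamates in this sense.

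First, $\F$ is regular. Otherwise, repeat the proof of Proposition~\ref{regular} with a nonconstant column in place of $b$. It has the same one-variable closure operator as $v_1$, and $z\in\gen b$ while $b\notin\gen z$, so we reach the same contradiction.

The proofs of Lemma~\ref{rank} and Propositions~\ref{exchange}--\ref{small} use only the closure operators of the amalgams, so they still apply. If $\F$ is a permutation domain, it amalgamates by merging blocks, as in Proposition~\ref{perm}. There are two such logics, according to whether $Z$ is empty. Otherwise $\F$ is as in Proposition~\ref{coordinates}, with $D=\GF(2)$ or $\GF(3)$, and there are two cases.

\emph{Case 1: $\F$ contains a constant.} Take that constant as the origin. Then $\F$ contains all linear functions, $\F_0$ is a subspace of $\G$, and closure is linear span modulo $\F_0$. As in Proposition~\ref{affine}, the closure operators are exactly the matroids representable over $D$, and they amalgamate.

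\emph{Case 2: $\F$ contains no constant.} Let $f\in\F$ and write $f(t,\dots,t)=\sigma t+b$. If $\sigma\neq1$, then with $\mu=(1-\sigma)^{-1}$ the function $(1-\mu)t+\mu(\sigma t+b)$ would be a constant in $\F$. So $\sigma=1$. Thus $\F$ consists of the affine combinations followed by translations from $T=\{b\mid x+b\in\F\}$, which is a subspace because $D$ is a prime field. Closure is affine span modulo $T$. Using affine combinations of projections as columns, we see that the closure operators are exactly those of finite families of points in affine spaces over $D$.

Over $\GF(2)$ these amalgamate. Represent each point $u$ by the vector $(1,u)$ and form the pushout as in Proposition~\ref{affine}. No rescaling occurs, so the two first-coordinate functionals agree on the shared span. They therefore extend to a functional on the pushout, and all the vectors lie in the affine hyperplane where it equals $1$.

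Over $\GF(3)$ they do not amalgamate. Four coplanar points with no three collinear have an affine dependency that is unique up to a scalar. Its coefficients are nonzero and sum to zero, so it reads $a+b=c+d$ for exactly one division of the points into pairs. The lines $ab$ and $cd$ then meet, while the other two divisions give parallel lines. The closure operator on the four points does not record the division. So the extension by a point on both $ab$ and $cd$ cannot be amalgamated with the extension by a point on both $ac$ and $bd$.

The five surviving classes of matroids are distinguished by whether they allow loops, three-element circuits, four-element circuits, and four-point lines. We conclude:

\begin{theorem}\label{five}
Among the $\Kv$-free logics of function domains of finite length on at least two values, exactly five have interpolation. They are the logics of
\begin{itemize}
\item the projections on $\{0,1\}$, with or without the constant $0$;
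\item the affine functions on $\GF(2)$, and the affine functions on $\GF(3)$;
\item the affine combinations on $\GF(2)$.
\end{itemize}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Interpolation for some function domains}
\begin{tabular}{lcc}
\toprule
Function domain & With $\Kv$ & Without $\Kv$\\
\midrule
All functions on an infinite set & yes & yes\\
All functions on a finite set & no & no\\
Permutation domains & yes & yes\\
Affine functions over $\GF(2)$ or $\GF(3)$ & yes & yes\\
Linear functions over $\GF(2)$ or $\GF(3)$, with nullary $0$ & no & yes\\
Affine combinations over $\GF(2)$ & no & yes\\
Affine combinations over $\GF(3)$ & no & no\\
Affine functions over any other division ring & no & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Function Domains of Infinite Length}

By the descriptions of patterns in Section~3, the domains in Theorem~\ref{main} have only countably many logics. We now construct continuum many logics with interpolation.

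For a prime $p$, let $\Pi_p$ be the projective plane over $\GF(p)$. Its closed sets are the empty set, the points, the lines and the whole plane. Fix a set $\Sigma$ of primes.

\begin{definition}
A pattern is \emph{admissible} if $\cl(\emptyset)=\emptyset$, if $d\in\cl(c)$ implies $c\in\cl(d)$, and if no restriction of its closure operator is isomorphic to $\Pi_p$ with $p\in\Sigma$. We call $c$ and $d$ \emph{twins} if $\cl(c)=\cl(d)$. An admissible pattern is \emph{simple} if it has no distinct twins.
\end{definition}

\begin{proposition}\label{admissible}
The free amalgam of admissible patterns is admissible.
\end{proposition}

\begin{proof}
Let the patterns be on $X$ and $X'$. Call a variable \emph{private} if, in its own pattern, it has no twin in $X\cap X'$. The empty set is closed in the amalgam. So is the twin class of each private variable, and so is the union of the two twin classes of each shared variable. These classes and unions partition $X\cup X'$, and each is generated by any of its members. This gives the first two conditions.

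If $c\in X$ and $c'\in X'$ are private, the union of their twin classes is closed. But two points of $\Pi_p$ generate a third point that is a twin of neither. So a copy of $\Pi_p$ cannot have private variables from both sides. Replacing its members by twins then moves it into $X$ or into $X'$, which is impossible for $p\in\Sigma$.
\end{proof}

We need a domain that realizes exactly the admissible patterns. The difficulty is that its functions can be combined over any set of worlds, which might create a forbidden plane. We prevent this by giving each dependency its own function, which acts freely elsewhere.

Choose one simple pattern from each isomorphism class, on pairwise disjoint sets. For each chosen pattern $P=(\cl,N)$ on $X$, take two copies $X^0$ and $X^1$ of $X$, and identify $d^0$ with $d^1$ exactly when $d\in N$. Let $B$ be the union of all these copies. For each tuple $\bar c$ of distinct elements of $X$ and each $d\in\cl(\bar c)$ not among them, introduce a function symbol $f_{\bar c,d}$ of arity $|\bar c|$. By simplicity this arity is at least $2$. Call $\bar c^{\,0}$ and $\bar c^{\,1}$ the \emph{designated tuples} of the symbol.

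Generate a set $\G$ from $B$ by the rules
\[
f_{\bar c,d}(t_1,\dots,t_n)=
\begin{cases}
t_1 & \text{if } t_1=\dots=t_n,\\
d^i & \text{if } (t_1,\dots,t_n)=\bar c^{\,i},\\
\text{the formal expression } f_{\bar c,d}(t_1,\dots,t_n) & \text{otherwise.}
\end{cases}
\]
This is well defined, because $\bar c^{\,0}=\bar c^{\,1}$ implies $\bar c\subseteq N$ and hence $d\in N$. The set $\G$ is countably infinite. Let $\F_\Sigma$ be the domain generated by these functions. It satisfies $\gen\emptyset=\emptyset$ and $\gen u=\{u\}$ for every column $u$.

\begin{lemma}\label{terms}
The following hold in $\G$.
\begin{enumerate}
\item If a term evaluates to an element of $B$, so do all its subterms.
\item For a chosen pattern on $X$, $C\subseteq X$ and $d\in X$, we have $d^i\in\gen{C^i}$ iff $d\in\cl(C)$.
\item If each of three distinct values is generated by the other two, then all three are in $B$.
\end{enumerate}
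\end{lemma}

\begin{proof}
Part 1 follows from the rules by induction on terms.

In part 2, the direction from right to left follows from the choice of symbols. For the converse, by part 1 it is enough to check that $\cl(C)^i$ is closed under the second rule. Suppose $\bar c^{\,j}\subseteq\cl(C)^i$ is designated for $f_{\bar c,e}$. Then $e\in\cl(C)$. Either $j=i$, or else $\bar c\subseteq N$ and $e^j=e^i$. In both cases $e^j\in\cl(C)^i$.

For part 3, give the elements of $B$ depth $0$, and give a formal expression depth one more than the greatest depth of its arguments. For each $k$, the values of depth at least $k$ form a closed set. Let $r$ have least depth among the three values $r,s,t$, and take a shortest term that produces $r$ from $s$ and $t$. It is not a variable, and its immediate subterms do not all have the same value. If $r\notin B$, then $r$ is the formal expression built from these values. They lie in $\gen{s,t}$ and have smaller depth than both $s$ and $t$, which is impossible. So $r\in B$. The term must use both $s$ and $t$, so they are in $B$ by part 1.
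\end{proof}

\begin{proposition}\label{realize}
The $\F_\Sigma$-patterns are exactly the admissible patterns.
\end{proposition}

\begin{proof}
A chosen simple pattern is realized over two worlds by the columns $(d^0,d^1)$. The symbols witness its dependencies, Lemma~\ref{terms}(2) excludes all others, and the constant columns are those with $d\in N$. Every admissible pattern is then realized by repeating columns.

Conversely, every $\F_\Sigma$-pattern satisfies the first two conditions of admissibility. Suppose columns $u_a$, $a\in\Pi_p$, have the closure operator of $\Pi_p$. We show that $\Pi_p$ embeds in a chosen pattern, so that $p\notin\Sigma$.

Any two columns on a line generate the others. So at each world, the values on a line are either all equal or pairwise distinct, and in the latter case they lie in $B$ by Lemma~\ref{terms}(3).

Given distinct points $a,b$, choose a third point $e$ on their line and a shortest term $\tau$ with $u_e=\tau(u_a,u_b)$. It has a subterm in which a symbol is applied to variables that are not all the same. At a world $w$ with $u_a(w)\ne u_b(w)$, this subterm evaluates into $B$ by Lemma~\ref{terms}(1), so its arguments form a designated tuple. The symbol does not depend on $w$. Hence there are distinct elements $\pi_{ab},\pi_{ba}$ of one chosen pattern such that, for all $w$,
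\begin{equation}\label{pair}
u_a(w)\neq u_b(w)\ \Longrightarrow\ \bigl(u_a(w),u_b(w)\bigr)=(\pi_{ab}^i,\pi_{ba}^i)\text{ for some } i\in\{0,1\}.
\end{equation}
Call $d$ the \emph{name} of the values $d^0$ and $d^1$. By \eqref{pair}, distinct values of these columns at one world have distinct names.

We claim that at every world $w$, the map $a\mapsto u_a(w)$ is constant or injective. Otherwise it is constant on some line $\ell$ and takes a different value at some point $a$. By \eqref{pair}, $\pi_{ca}$ is then the same for all $c\in\ell$. Take a world where the values on $\ell$ are pairwise distinct. Since $\ell$ has at least three points, at least two of these values differ from that of $a$. By \eqref{pair} they have the same name, a contradiction.

There is at least one injective world, since the columns are distinct. By \eqref{pair}, the name $\pi(a)$ of $u_a(w)$ is the same at all injective worlds, and $\pi$ is an injection into a single chosen pattern. At an injective world any two values lie in a common copy of that pattern. As there are only two copies, all the values lie in one of them. So at every world the map $a\mapsto u_a(w)$ is constant, or is $a\mapsto\pi(a)^i$ for some $i$.

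If $u_d$ is generated by the $u_c$ with $c\in C$, then Lemma~\ref{terms}(2), applied at an injective world, gives $\pi(d)\in\cl(\pi(C))$. Conversely, suppose $\pi(d)\in\cl(\pi(C))$ and $d\notin C$, and list $C$ as $\bar c$. Then $f_{\pi(\bar c),\pi(d)}$ computes $u_d$ from these columns at both kinds of worlds. Thus $\pi$ is an embedding.
\end{proof}

By Propositions~\ref{criterion}, \ref{admissible} and \ref{realize}, every $L(\F_\Sigma)$ has interpolation. A projective plane over a prime field has no proper subplane. So $\Pi_p$, with no known points, is admissible exactly when $p\notin\Sigma$, and $\lnot\delta_{\Pi_p}$ is valid exactly when $p\in\Sigma$. Different sets of primes therefore give different logics.

\begin{theorem}\label{continuum}
On a countably infinite set of values there are $2^{\aleph_0}$ function domains whose logics are pairwise distinct and have interpolation.
\end{theorem}

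\section{Discussion and Future Work}

The proof of Theorem~\ref{main} identifies three kinds of information that a pattern can hide. The first is the amount of room for further dependencies below a set of variables. Under finite length, requiring this to be visible forces exchange. The second is the coefficients of a linear dependency, which are harmless only over $\GF(2)$ and $\GF(3)$. The third is the presence of a known combination of unknown variables, which forces all constants into the domain. When interpolation fails, one can ask how much must be added to the language to express the hidden information.

Our results concern one agent. The failures carry over to several agents who share a fixed domain $\F$: restricting to models in which all agents have the same accessibility relation turns a multiagent interpolant into a single-agent one. We have not determined which positive cases carry over. The proof of Proposition~\ref{criterion} uses the fact that one pattern holds throughout a model, and this is no longer so with several agents.

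Finally, we have not classified the domains of infinite length. Theorem~\ref{continuum} shows that their logics with interpolation admit no countable list, but its domains are given by infinitely many generators. It would be interesting to know which finitely generated domains of infinite length have interpolation. Domains generated by pairing, encryption and decryption are natural first cases, in view of the security examples that motivate the $\Kf$ operator.

\begin{thebibliography}{99}

\bibitem{Baltag} A.~Baltag. To know is to know the value of a variable. In \emph{Advances in Modal Logic 11}, 2016.

\bibitem{BvB} A.~Baltag and J.~van Benthem. A simple logic of functional dependence. \emph{Journal of Philosophical Logic} 50, 2021.

\bibitem{vB} J.~van Benthem. Definability and interpolation in philosophy. arXiv:2602.07907, 2026.

\bibitem{BS} J.~E.~Bonin and W.~R.~Schmitt. Splicing matroids. arXiv:0902.0034, 2009.

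\bibitem{BL} T.~Brylawski and D.~Lucas. Uniquely representable combinatorial geometries. In \emph{Teorie Combinatorie (Rome, 1973)}, Accademia Nazionale dei Lincei, 1976.

\bibitem{Ding} Y.~Ding. Epistemic logic with functional dependency operator. arXiv:1706.02048, 2017.

\bibitem{EGW} J.~van Eijck, M.~Gattinger and Y.~Wang. Knowing values and public inspection. In \emph{Logic and Its Applications (ICLA)}, 2017.

\bibitem{GM} D.~M.~Gabbay and L.~Maksimova. \emph{Interpolation and Definability: Modal and Intuitionistic Logics}. Oxford University Press, 2005.

\bibitem{Henson} C.~W.~Henson. Countable homogeneous relational structures and $\aleph_0$-categorical theories. \emph{Journal of Symbolic Logic} 37, 1972.

\bibitem{Maksimova} L.~Maksimova. Craig's theorem in superintuitionistic logics and amalgamable varieties of pseudo-Boolean algebras. \emph{Algebra and Logic} 16, 1977.

\bibitem{Oxley} J.~Oxley. \emph{Matroid Theory}, second edition. Oxford University Press, 2011.

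\bibitem{Palfy} P.~P.~P\'alfy. Unary polynomials in algebras, I. \emph{Algebra Universalis} 18, 1984.

\bibitem{Paolini} G.~Paolini. A universal homogeneous simple matroid of rank 3. arXiv:1707.05069, 2017.

\bibitem{SV} S.~Santschi and N.~C.~Vooijs. Interpolation above S4. arXiv:2604.22020, 2026.

\bibitem{Urbanik} K.~Urbanik. Linear independence in abstract algebras. \emph{Colloquium Mathematicum} 14, 1966.

\bibitem{WF} Y.~Wang and J.~Fan. Conditionally knowing what. In \emph{Advances in Modal Logic 10}, 2014.

\end{thebibliography}
\end{document}
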